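# Tight Gain-from-Trade Bounds for Selling Data to Many Buyers with Power-Law Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much gain-from-trade survives when one dataset is produced for $n$ buyers. Buyer $i$ values $x$ units of data at $v_ix^\alpha$, for a common known $\alpha\in(0,1)$, and the seller has a private linear cost. Types are independent, and mechanisms must be Bayesian incentive compatible, interim individually rational, and free of deficit in expectation. For one buyer, Li et al. (2026) guarantee a $1/e$ fraction of the first-best. We show that no constant guarantee holds as $n$ grows. For fixed $\alpha$, the optimal guarantee is

$$(1+o(1))\left(\frac{\lambda_\alpha}{\ln n}\right)^{\frac{\alpha}{1-\alpha}},\qquad \lambda_\alpha=\min_{z>0}\frac{\alpha z}{(1-e^{-z})^{1/\alpha}}.$$

Prior-free, dominant-strategy mechanisms that never run a deficit attain this leading constant on every profile. The same order is attainable when the seller reports first and a known number of buyers arrive online. Finally, for every $n$, the best guarantee that holds for all $\alpha$ is exactly $(n+1)e^{-n}$.

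## 1. Introduction

A training dataset is paid for once and can then serve any number of model developers. Li et al. (2026) proposed a model that combines this non-rivalry with power-law returns to data. They study profit with many buyers, and gain-from-trade (GFT) with one buyer and a privately informed seller. In the bilateral setting, they show that a truthful, budget-balanced mechanism recovers a $1/e$ fraction of the first-best GFT, whatever the scaling exponent.

With a single buyer, however, non-rivalry plays no role. With several, the efficient dataset grows with the *sum* of their values, and each buyer would like the others to fund it. How much of the bilateral guarantee survives?

We first fix $\alpha$ and let the market grow. We construct identically distributed buyers for whom every feasible mechanism loses a factor of order $(\ln n)^{\alpha/(1-\alpha)}$. We then match this bound, including its leading constant, without using the priors. For square-root valuations the optimal guarantee is asymptotic to $\lambda_{1/2}/\ln n$, where $\lambda_{1/2}\approx1.228$. Online arrival of a known number of buyers costs only a further factor depending on $\alpha$.

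We then fix $n$ and ask for a guarantee that, like $1/e$, holds for every exponent. The answer is exactly $(n+1)e^{-n}$. Thus the bilateral constant can be raised to $2/e$ and no further, and $1/e$ already fails with three buyers.

### 1.1. Related Work

**Data markets and mark-up pricing.** Our model joins the buyers of Section 2 of Li et al. (2026) with the strategic seller of their Section 4. We use their factorization of first-best GFT, and Lemma 4.3 extends their use of Hardy's inequality. Bergemann, Heumann & Morris (2023; 2025) analyze prior-free mark-up and constant-share rules for one informed agent under constant elasticity. Our payment to the seller in Section 3 follows that idea.

**Second-best gain-from-trade.** Myerson & Satterthwaite (1983) showed that efficient bilateral trade is impossible in general, and Deng et al. (2022) gave the first constant approximation for an indivisible item. Liu, Qin, Ren & Wang (2026) proved that the tight constant is $1/2$. It extends to matching markets (Bei et al., 2026; Liu, Qin & Wang, 2026) and additive multidimensional markets (Bergemann et al., 2026). In those markets each trade carries its own cost. With a shared production cost, we show that $1/2$ fails with two buyers.

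Section 4 borrows three tools. The comparison of a prior with its ironed version appears in Liu, Qin, Ren & Wang (2026). Recovering values from virtual values through coupled exponential clocks is due to Bergemann et al. (2026), and Bei et al. (2026) use related random contractions of ranks. The coupling we use is that of Wang & Wang (2011).

**Excludable public goods.** Norman (2004) studies second-best provision with exclusion. For fixed-cost services, truthfulness and budget balance rule out multiplicative guarantees on surplus (Feigenbaum et al., 2003). Later work therefore measures *social cost*, for which the optimal loss is logarithmic (Dobzinski et al., 2008; Roughgarden & Sundararajan, 2009; Fu et al., 2013). Our large-market instance is a tilted version of the equal-revenue examples in that literature, with the tilt chosen to give the sharp constant for surplus. Our matching mechanism uses serial cost sharing (Moulin, 1994; Moulin & Shenker, 2001) and random sampling (Goldberg et al., 2006).

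## 2. Data Trading with Many Buyers

### 2.1. Model

Buyer $i\in[n]$ has private value $v_i\ge0$, and the seller has private unit cost $c>0$. All types are independent, and their distributions may have atoms. A mechanism, possibly randomized, chooses a dataset size $D$, allocations $x_i\in[0,D]$, buyer payments $t_i$, and a payment $t_S$ to the seller. Utilities are $v_ix_i^\alpha-t_i$ and $t_S-cD$. Define

$$\mathrm{GFT}=\mathbb E\Big[\sum_iv_ix_i^\alpha-cD\Big],\qquad B=\mathbb E\Big[\sum_it_i-t_S\Big],$$

with all terms assumed integrable. A mechanism is *feasible* if it is Bayesian incentive compatible, interim individually rational (IR), and has $B\ge0$.

Throughout, we write

$$p=\frac1{1-\alpha},\qquad m=\frac{\alpha}{1-\alpha}=p-1,\qquad \kappa=\frac{\alpha^m}{p},\qquad V=\sum_iv_i .$$

### 2.2. First-Best and Second-Best Benchmarks

For $a\ge0$, the choice $D=(\alpha a/c)^p$ attains

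$$\max_{D\ge0}\,(aD^\alpha-cD)=\kappa a^pc^{-m}.\tag{1}$$

The first-best GFT is therefore $\mathrm{FB}=\kappa\,\mathbb E[V^p]\,\mathbb E[c^{-m}]$. The second-best $\mathrm{SB}$ is the supremum of GFT over feasible mechanisms. We study

$$\rho_n(\alpha)=\inf\frac{\mathrm{SB}}{\mathrm{FB}},$$

where the infimum is over instances with $n$ buyers and $0<\mathrm{FB}<\infty$.

Write types as $v_i(q_i)$ and $c(q_S)$, where the quantiles are independent and uniform on $[0,1]$, each $v_i(\cdot)$ is nonincreasing, and $c(\cdot)$ is nondecreasing. We use two standard forms of Lagrangian duality, proved in Appendix A.

**Lemma 2.1.** *Suppose the quantile functions are continuous and piecewise $C^1$ on $[0,1]$. For $\theta\in[0,1)$, let $\psi_i(q)=v_i(q)+\theta qv_i'(q)$ and $\psi_S(q)=c(q)+\theta qc'(q)$. Then*

$$\frac{\mathrm{SB}}{\mathrm{FB}}\le\frac1{1-\theta}\cdot\frac{\mathbb E\big[(\sum_i(\psi_i)_+)^p\big]}{\mathbb E[V^p]}\cdot\frac{\mathbb E[\psi_S^{-m}]}{\mathbb E[c^{-m}]}.$$

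**Lemma 2.2.** *Let $\mathcal C$ be a convex set of pairs $(g,b)$ containing a pair with $b>0$. Suppose that for every $\theta\in[0,1)$, some pair satisfies $(1-\theta)g+\theta b\ge(1-\theta)\gamma$. Then $\sup\{g:(g,b)\in\mathcal C,\ b\ge0\}\ge\gamma$.*

## 3. Gain-from-Trade in Large Markets

In this section $\alpha$ is fixed, and $\lambda_\alpha=\min_{z>0}\alpha z/(1-e^{-z})^{1/\alpha}$. The minimum exists because the expression diverges at both ends. Proofs are in Appendix B.

### 3.1. Impossibility of a Constant-Factor Approximation

**Theorem 3.1.** *For fixed $\alpha\in(0,1)$ and $n\to\infty$, there are instances with $n$ i.i.d. buyers such that*

$$\frac{\mathrm{SB}}{\mathrm{FB}}\le(1+o(1))\left(\frac{\lambda_\alpha}{\ln n}\right)^m.$$

In these instances, total value is spread over about $\ln n$ scales. Revenue is then only an $O(1/\ln n)$ fraction of total value, so the dataset that can be funded is far too small. The order of the loss persists with regular value distributions and a publicly known cost (Appendix B.1).

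### 3.2. An Asymptotically Optimal Prior-Free Mechanism

Call a mechanism *robust* if it is deterministic, does not use the priors, is dominant-strategy incentive compatible and ex-post IR, and has $\sum_it_i\ge t_S$ on every profile.

**Theorem 3.2.** *Fix $\alpha\in(0,1)$ and $\varepsilon>0$. For all sufficiently large $n$, some robust mechanism obtains at least a $(1-\varepsilon)(\lambda_\alpha/\ln n)^m$ fraction of the first-best on every profile. Consequently,*

$$\rho_n(\alpha)=(1+o(1))\left(\frac{\lambda_\alpha}{\ln n}\right)^m.$$

**Removing the seller.** A *funding rule* maps the buyers' reports to a size $Z$, qualities $y_i\in[0,Z^\alpha]$, and payments $s_i$. It must be truthful and IR for the utilities $v_iy_i-s_i$. Its gain and surplus on a profile are

$$g=\sum_iv_iy_i-\alpha Z,\qquad b=\sum_is_i-Z.$$

IR gives $g\ge b$. Since $Z^\alpha$ is concave, any average of funding rules is a deterministic funding rule, with averaged gain and surplus.

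**Lemma 3.3.** *A prior-free funding rule with $b\ge0$ on every profile yields a robust mechanism whose GFT is a $pg/V^p$ fraction of the first-best whenever $V>0$.*

**Menus for a known list of values.** Fix a list $a_1\ge\dots\ge a_k\ge0$. A *menu* consists of weights $Y_j\ge0$ and a size $Z$ with $\sum_jY_j\le Z^\alpha$. A buyer who bids $v$ receives quality $y(v)$ and pays $s(v)$, where

$$y(v)=\sum_{j:\,a_j\le v}Y_j,\qquad s(v)=\sum_{j:\,a_j\le v}a_jY_j.$$

A fixed menu is truthful and IR. Let $F(a)=\max_jja_j$ be the best single-price revenue of the list, and let $H_n=\sum_{j\le n}1/j$.

**Lemma 3.4.** *Every list $a$ with at most $n$ entries and sum $A$ has a menu which, offered to buyers with values $a$, satisfies*

$$b\ge0,\qquad Z\le F(a)^p,\qquad g\ge\gamma_nA^p,\quad\text{where }\ \gamma_n=\frac1p\Big(\frac1\alpha+\frac{H_n}{\lambda_\alpha}\Big)^{-m}.$$

**The mechanism.** Fix a small $\eta\in(0,1/4)$ and a large integer $K$. Let $w=\frac{1-2\eta}{\eta(1+\eta)}$, and let $F$ be the best single-price revenue of the full bid profile. We average the following rules with weights $1-\eta$ and $\eta$, and apply Lemma 3.3.

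1. **Sampling rule.** Sample each buyer independently with probability $\eta$. Let $a$ list the sampled bids, each capped at the $K$-th largest of them. If fewer than $K$ are sampled, use the empty list and the zero menu. Take the menu $(Y,Z)$ of Lemma 3.4 and offer $(w^mY,w^pZ)$ to the unsampled buyers. Sampled buyers receive and pay nothing. Average over the sample.

2. **Cost-sharing rule.** For each target $u>0$, let $S(u)$ be the largest set whose members all bid at least $u/|S(u)|$. Sell each member one unit of quality at that price. Integrate qualities and payments against $(\alpha/2)^m\,d(u^m)$, and set $Z=(\alpha F/2)^p$.

The first rule supplies the leading constant. The second earns a surplus that covers sampling errors, and handles profiles dominated by a few buyers.

### 3.3. Online Arrivals

Suppose the seller reports first and $n$ buyers then arrive in an arbitrary order, with $n$ known. Production is irreversible, and each buyer's allocation and payment are fixed on arrival.

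**Theorem 3.5.** *For every $n$ and $\alpha$, there is a robust online mechanism that has no deficit after any round and obtains, on every profile, at least a fraction*

$$\tfrac14\,(4p\ln n+4/\alpha)^{-m}$$

*of the offline first-best.*

By Theorem 3.1, this order is optimal for fixed $\alpha$, even among offline mechanisms that know the priors.

## 4. The Optimal Exponent-Independent Guarantee

We now fix the number of buyers. Proofs are in Appendix C.

**Theorem 4.1.** *For every $n\ge1$,*

$$\inf_{0<\alpha<1}\rho_n(\alpha)=\lim_{\alpha\to1}\rho_n(\alpha)=(n+1)e^{-n}.$$

For one buyer, the argument gives the exact ratio at each exponent.

**Proposition 4.2.** *For every $\alpha\in(0,1)$, $\rho_1(\alpha)=(1+\alpha)\alpha^m\ge2/e$.*

The guarantee $\alpha^m$ of Li et al. (2026) can thus be improved by exactly the factor $1+\alpha$. The number $(1+\alpha)\alpha^m$ also arises as the total surplus share of the mark-up rule of Bergemann, Heumann & Morris (2023).

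**Coupled clocks.** Up to ironing, a value is an average of weighted virtual values at randomly contracted quantiles. Because buyers' values add, their contractions can be coupled in any way.

**Lemma 4.3.** *Let $T_1,\dots,T_n$ have any joint law with $\mathrm{Exp}(1)$ marginals, and let $M(s)=\mathbb E[e^{s\sum_iT_i}]$. Then*

$$\rho_n(\alpha)\ge\inf_{0\le\theta<1}\frac{(1+\theta/m)^{-m}}{(1-\theta)\min\{M(\theta/p)^p,\ n^m(1-\theta/p)^{-p}\}}.$$

The next lemma keeps $\sum_iT_i$ close to its mean $n$. For large $\alpha$, the seller's factor absorbs the remaining fluctuation.

**Lemma 4.4.** *For each $n\ge2$, there is a joint law such that, for $0\le s<1$,*

$$M(s)\le e^{(n-\chi)s}\Big(1+\frac{\chi s}{1-s}\Big),$$

*where $\chi=1$ for $n=2$ and $0<\chi\le3/10$ for $n\ge3$.*

## 5. Discussion and Future Work

Power-law valuations permit multiplicative guarantees on GFT in markets of any size. Once production is shared, however, those guarantees must decay with the number of buyers.

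### 5.1. Modeling Choices and Limitations

We assume a common public exponent, linear costs, and that buyers cannot pass data to one another. Theorem 3.2 is asymptotic, and the size of $n$ it requires is not optimized. Its deterministic mechanism averages over exponentially many samples. Drawing one sample instead preserves truthfulness, with the budget and GFT guarantees holding in expectation over the draw. The mechanisms behind Theorem 4.1 use the priors and balance the budget in expectation.

### 5.2. Future Directions

**Finite markets.** We do not determine $\rho_n(\alpha)$ when both $n\ge2$ and $\alpha$ are fixed.

**Online constants.** The optimal leading constant for robust online mechanisms remains open.

# Appendix

## A. Missing Proofs in Section 2

### A.1. Proof of Lemma 2.1

Fix a feasible mechanism, and let $y_i(q)$ be the interim expectation of $x_i^\alpha$. By the envelope formula and IR, buyer $i$'s interim utility at quantile $q$ is at least $\int_q^1y_i(u)|v_i'(u)|\,du$. Integrating over $q$, and arguing symmetrically for the seller, gives

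$$\mathbb E[t_i]\le\mathbb E[(v_i+q_iv_i')x_i^\alpha],\qquad \mathbb E[t_S]\ge\mathbb E[(c+q_Sc')D].$$

Since $B\ge0$ and $x_i\le D$,

$$(1-\theta)\mathrm{GFT}\le(1-\theta)\mathrm{GFT}+\theta B\le\mathbb E\Big[\sum_i(\psi_i)_+D^\alpha-\psi_SD\Big].$$

Apply (1) and independence. ∎

### A.2. Proof of Lemma 2.2

Otherwise $\mathcal C$ is disjoint from $[\gamma',\infty)\times[0,\infty)$ for some $\gamma'<\gamma$. A line separating these convex sets has a nonnegative normal, which we scale to $(1-\theta,\theta)$ with $\theta\in[0,1]$. Then $(1-\theta)g+\theta b\le(1-\theta)\gamma'$ on $\mathcal C$. This contradicts the first hypothesis if $\theta=1$, and the second if $\theta<1$. ∎

## B. Missing Proofs in Section 3

### B.1. Proof of Theorem 3.1

Let $z$ attain the minimum defining $\lambda_\alpha$. Set

$$\delta=\frac{\ln n}{n},\qquad L=\ln\frac1\delta,\qquad \xi=\frac zL,\qquad\theta=\frac1{1+\xi},$$

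and take

$$v_i(q)=\min\{1,(\delta/q)^{1+\xi}\},\qquad c(q)=\max\{q,\delta\}^{1/m}.$$

**Buyer side.** We have $\psi_i=1$ for $q<\delta$ and $\psi_i=0$ for $q>\delta$. Thus $N=\sum_i\psi_i$ is a sum of independent $[0,1]$-valued variables with $\mathbb EN=n\delta\to\infty$. For such sums, $N/\mathbb EN\to1$ in probability, and $\mathbb E[e^{N/\mathbb EN}]\le e^{e-1}$ once $\mathbb EN\ge1$. Hence $\mathbb E[N^p]=(1+o(1))(n\delta)^p$.

Direct integration gives $\mathbb E[v_i]=\delta+\delta(1-e^{-z})/\xi$. By Jensen's inequality,

$$\mathbb E[V^p]\ge(n\delta)^p(1-e^{-z})^p\xi^{-p}.$$

**Seller side.** For $q>\delta$ we have $\psi_S=(1+\theta/m)c$. Therefore

$$\frac{\mathbb E[\psi_S^{-m}]}{\mathbb E[c^{-m}]}=\frac{1+L(1+\theta/m)^{-m}}{1+L}\longrightarrow(1+1/m)^{-m}=\alpha^m.$$

**Approximation ratio.** Since $1/(1-\theta)=(1+\xi)/\xi$ and $L\sim\ln n$, Lemma 2.1 gives

$$\frac{\mathrm{SB}}{\mathrm{FB}}\le(1+o(1))\frac{\alpha^m\xi^m}{(1-e^{-z})^p}=(1+o(1))\Big(\frac{\lambda_\alpha}{\ln n}\Big)^m.\qquad∎$$

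**Regular values and a known cost.** Take instead the regular distribution $v_i(q)=\min\{1,\delta/q\}$, a constant $c$, and $\theta=1-1/L$. Then $\psi_i\in[0,1]$, $\mathbb E[\psi_i]=2\delta$, and $\mathbb E[v_i]\ge\delta L$. The same argument gives $\mathrm{SB}/\mathrm{FB}\le(2^p+o(1))(\ln n)^{-m}$.

### B.2. Proof of Lemma 3.3

Given the seller's report $\hat c$, let $\mu=(\alpha/\hat c)^m$ and set

$$D=(\alpha/\hat c)^pZ,\qquad x_i^\alpha=\mu y_i,\qquad t_i=\mu s_i,\qquad t_S=\mu Z=\hat cD/\alpha.$$

Then $x_i\le D$ and $\sum_it_i-t_S=\mu b\ge0$. Buyers' utilities are multiplied by $\mu$, so their incentives are unchanged.

The seller's utility is $\alpha^pZ(\hat c/\alpha-c)\hat c^{-p}$. Its derivative in $\hat c$ is $p\alpha^pZ\hat c^{-p-1}(c-\hat c)$. It is therefore maximized at $\hat c=c$, where it is nonnegative.

Under truthful reports the GFT is $\mu g$, and the first-best is $\mu V^p/p$. ∎

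### B.3. Proof of Lemma 3.4

If $A=0$, use the zero menu. Assume $A>0$. Menus form a convex set on which $(g,b)$ is linear. Taking $Y_1=Z^\alpha$ with $Z$ small gives $b>0$. Revenue is at most $F(a)Z^\alpha$, so $b\ge0$ forces $Z\le F(a)^p$. The menus with $b\ge0$ therefore form a compact set, and it suffices to check the second hypothesis of Lemma 2.2 with $\gamma=\gamma_nA^p$.

Fix $\theta\in[0,1)$. Let $A_j=a_1+\dots+a_j$ and

$$G=\max_j\,\big[(1-\theta)A_j+\theta ja_j\big].$$

Put weight $Z^\alpha$ on a maximizing index. Then $(1-\theta)g+\theta b\ge GZ^\alpha-Z$, which equals $\kappa G^p$ for the best $Z$. It remains to show that $\kappa G^p/(1-\theta)\ge\gamma_nA^p$. For $\theta=0$, this follows from $G=A$ and $\kappa\ge\gamma_n$.

For $\theta>0$, let $\xi=(1-\theta)/\theta$ and $\Delta_j=G-(1-\theta)A_j$, with $\Delta_0=G$. By the definition of $G$,

$$\Delta_j\ge\theta ja_j=\frac j\xi(\Delta_{j-1}-\Delta_j).$$

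Hence $\Delta_j\ge\Delta_{j-1}/(1+\xi/j)$, and so $\Delta_k\ge Ge^{-z}$ with $z=\xi H_n$. Equivalently, $(1-\theta)A\le(1-e^{-z})G$. Using $1/(1-\theta)=1+H_n/z$, we get

$$\frac{\kappa G^p}{1-\theta}\ge\kappa A^p\Big[\Big(1+\frac{H_n}z\Big)(1-e^{-z})^{1/\alpha}\Big]^{-m}\ge\kappa A^p\Big(1+\frac{\alpha H_n}{\lambda_\alpha}\Big)^{-m}=\gamma_nA^p.\qquad∎$$

### B.4. Proof of Theorem 3.2

Let $\beta=(\alpha/2)^p$. Choose $K$, depending only on $\alpha$ and $\eta$, so that

$$\zeta:=\sum_{k\ge K}2e^{-2\eta^4k}\le\eta^{p+1}\beta/2.$$

**The cost-sharing rule.** For each target $u$, this is the equal-shares mechanism, which is truthful and IR (Moulin & Shenker, 2001). It raises exactly $u$ if $u\le F$, and serves nobody otherwise. After integration, $y_i\le(\alpha F/2)^m=Z^\alpha$, and the revenue is

$$(\alpha/2)^m\int_0^Fu\,d(u^m)=(\alpha/2)^m\alpha F^p=2Z.$$

Thus it is a funding rule with $g\ge b=\beta F^p$.

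**The sampling rule.** For a fixed sample, no buyer affects the menu she faces, so this is also a funding rule. Since $w\le1/\eta$ and $F(a)\le F$, every sample satisfies

$$g\ge b\ge-\eta^{-p}F^p.\tag{2}$$

Rank the buyers by decreasing value, breaking ties by index. Let $N_k$ be the number sampled among the top $k$. Call the sample *good* if $|N_k-\eta k|\le\eta^2k$ for all $K\le k\le n$. By Hoeffding's inequality, it is good with probability at least $1-\zeta$.

Fix a good sample. For $\tau>0$, let $n_v(\tau)$, $n_a(\tau)$, and $n_u(\tau)$ count the entries that are at least $\tau$ among all bids, in the list $a$, and among unsampled bids.

If $n_a(\tau)>0$, then $\tau$ is at most the cap, so $k=n_v(\tau)\ge K$. It follows that $n_a(\tau)=N_k\le\eta(1+\eta)k$ and $n_u(\tau)\ge(1-2\eta)k$. Hence $n_u(\tau)\ge w\,n_a(\tau)$ for all $\tau>0$.

The functions $s(v)$ and $vy(v)$ are nondecreasing and vanish at zero. Their sums over unsampled bids are therefore at least $w$ times their sums over $a$. By Lemma 3.4, the scaled menu has

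$$b\ge0,\qquad g\ge\gamma_n(wA)^p.\tag{3}$$

To bound $A$, let $K'=K/(\eta(1-\eta))$. If $k=n_v(\tau)\ge K'$, then $N_k\ge K$. So $\tau$ is at most the cap, and $n_a(\tau)\ge\eta(1-\eta)k$. The remaining thresholds contribute at most $K'\max_iv_i\le K'F$ to $V=\int_0^\infty n_v(\tau)\,d\tau$. Thus

$$wA\ge w\eta(1-\eta)(V-K'F)_+\ge(1-4\eta)(V-K'F)_+.\tag{4}$$

**The average.** By (2)–(4) and the choice of $K$, which also gives $\zeta\le\eta$, the averaged rule has $b\ge\eta\beta F^p/2\ge0$ and

$$g\ge(1-\eta)^2(1-4\eta)^p\gamma_n(V-K'F)_+^p+\eta\beta F^p/2.$$

If $K'F\le\eta V$, the first term is at least $(1-\eta)^{p+2}(1-4\eta)^p\gamma_nV^p$. Otherwise the second term is at least $(\eta\beta/2)(\eta/K')^pV^p$. This is at least $\gamma_nV^p$ for large $n$, because $\gamma_n\to0$.

Finally, $p\gamma_n\sim(\lambda_\alpha/\ln n)^m$. Taking $\eta$ small and applying Lemma 3.3 proves the guarantee. The formula for $\rho_n(\alpha)$ then follows from Theorem 3.1. ∎

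### B.5. Proof of Theorem 3.5

Let $\omega=1/(2p\ln n+2/\alpha)$ and $S_0=0$. In round $i$, define

$$\sigma_i(\tau)=S_{i-1}+(\tau-S_{i-1}/n)_+,\qquad S_i=\sigma_i(v_i),\qquad Z_i=(\omega S_i)^p.$$

Raise the size to $Z_i$, starting from $Z_0=0$. A bid $v$ receives quality

$$y_i(v)=\tfrac12(\omega\sigma_i(v))^m+p\omega^p\int_{S_{i-1}/n}^{v}\frac{\sigma_i(\tau)^m}{\tau}\,d\tau,$$

where the integral is zero for $v\le S_{i-1}/n$. The payment is $s_i(v)=\int_0^v\tau\,dy_i(\tau)$. Since $y_i$ is nondecreasing, this is truthful and IR.

**Feasibility.** Split $1/\tau$ as $1/\sigma_i(\tau)+(1/\tau-1/\sigma_i(\tau))$. The first part contributes at most $\sigma_i(v)^m/m$ to the integral. The second part is nonnegative and integrates to at most $\ln n$ over $[S_{i-1}/n,\infty)$, so it contributes at most $\sigma_i(v)^m\ln n$. As $p\omega(1/m+\ln n)=1/2$, we get $y_i(v_i)\le(\omega S_i)^m=Z_i^\alpha$.

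**Budget.** The integral term of $y_i$ alone contributes $Z_i-Z_{i-1}$ to the payment. Hence $b\ge0$ after every round.

**Gain.** Buyer $i$'s utility is

$$\int_0^{v_i}y_i(\tau)\,d\tau\ge\frac{\omega^m}{2p}(S_i^p-S_{i-1}^p).$$

Since $b\ge0$, the gain is at least the sum of these utilities. Moreover, $S_n\ge V-\sum_iS_{i-1}/n\ge V-S_n$, so $S_n\ge V/2$. Therefore $pg\ge\frac14(\omega/2)^mV^p$. The transformation in Lemma 3.3 can be applied round by round, which completes the proof. ∎

## C. Missing Proofs in Section 4

### C.1. Proof of Lemma 4.3

**Reduction to finite supports.** We use only mixtures of monotone allocation rules with threshold payments. Each increment of $x_i^\alpha$ is priced at the lowest value that receives it. Each unit of $D$ is paid the highest cost at which it is produced. These mechanisms are truthful and IR.

Given general priors, round values down and costs up to finite grids, with no trade if the cost exceeds the top of its grid. Consider the rounded instance conditioned on the cost being in range. Any mechanism of the above form for this instance extends to the original types, with the same sign of $B$ and no loss of GFT on any profile in range. As the grids are refined and enlarged, the rounded first-best tends to FB by monotone convergence. We may therefore assume finite supports and left-continuous quantile functions.

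The achievable pairs $(\mathrm{GFT},B)$ form a convex set. It contains a pair with $B>0$: buy a tiny $D$ at the highest cost, and offer it to a buyer with top value $a>0$ at price $aD^\alpha$. By Lemma 2.2, it remains to bound the Lagrangian for each fixed $\theta\in[0,1)$.

**Ironing.** For a quantile function $h$, define

$$G_h(q)=(1-\theta)\int_0^qh(u)\,du+\theta qh(q).$$

Call the right endpoints of the steps of $h$ its breakpoints. At a breakpoint $q$, posting the price $v_i(q)$ for one unit of $x_i^\alpha$ contributes $G_{v_i}(q)$ to $(1-\theta)\mathrm{GFT}+\theta B$. Likewise, offering $c(q)$ for one unit of $D$ contributes $-G_c(q)$.

Let $r_i\ge0$ be the slope of the least nondecreasing concave majorant of $G_{v_i}$. Let $r_S\ge\min c>0$ be the slope of the greatest convex minorant of $G_c$.

Both $G_{v_i}$ and $G_c$ are affine between breakpoints. The former jumps only down and the latter only up. Hence the slopes $r_i$ and $r_S$ are functions of the type. Each envelope vanishes at zero and touches its curve wherever its slope changes. It also touches at $q=1$, unless it is a buyer's envelope with final slope zero.

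Let $R=\sum_ir_i$. Produce $D=(\alpha R/r_S)^p$, and give $x_i=D$ if $r_i>0$ and $x_i=0$ otherwise. This rule is monotone. For fixed reports of the others, each agent faces a nonnegative combination of posted prices at touching points. Thus, by (1),

$$(1-\theta)\mathrm{GFT}+\theta B=\mathbb E[RD^\alpha-r_SD]=\kappa\,\mathbb E[R^p]\,\mathbb E[r_S^{-m}].\tag{5}$$

**Recovering the types.** For $T\sim\mathrm{Exp}(1)$, write

$$\tilde r(q)=\mathbb E[r(qe^{-\theta T})]=\int_0^1r(qu^\theta)\,du.$$

Differentiating $u^{1-\theta}\int_0^{qu^\theta}h$ with respect to $u$ shows that

$$\int_0^qh=\int_0^1u^{-\theta}G_h(qu^\theta)\,du.$$

Replacing each curve by its envelope gives, for every $q$,

$$\int_0^qv_i\le\int_0^q\tilde r_i,\qquad\int_0^qc\ge\int_0^q\tilde r_S.$$

Recall the weak majorization inequality: if $h_1,h_2$ are nonincreasing and $\int_0^qh_1\le\int_0^qh_2$ for all $q$, then $\int_0^1\varphi(h_1)\le\int_0^1\varphi(h_2)$ for every nondecreasing convex $\varphi$. Apply it to one buyer at a time, and then to $-c$ and $-\tilde r_S$. This gives

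$$\|V\|_p\le\Big\|\sum_i\tilde r_i(q_i)\Big\|_p,\qquad\mathbb E[c^{-m}]\le\mathbb E[\tilde r_S^{-m}].$$

**Buyer side.** Use Minkowski's inequality, and then substitute $q_i'=q_ie^{-\theta T_i}$:

$$\|V\|_p\le\mathbb E_T\Big\|\sum_ir_i(q_ie^{-\theta T_i})\Big\|_p\le M(\theta/p)\,\|R\|_p.$$

The same argument for one buyer gives $\mathbb E[v_i^p]\le(1-\theta/p)^{-p}\mathbb E[r_i^p]$. Since $V^p\le n^m\sum_iv_i^p$ and $\sum_ir_i^p\le R^p$, we also have

$$\mathbb E[V^p]\le n^m(1-\theta/p)^{-p}\,\mathbb E[R^p].$$

**Seller side.** On positive functions, $\|h\|_{-m}=(\int_0^1h^{-m})^{-1/m}$ is concave, by the reverse Minkowski inequality. The same substitution gives

$$\|\tilde r_S\|_{-m}\ge\mathbb E[e^{-\theta T/m}]\,\|r_S\|_{-m}=\frac{\|r_S\|_{-m}}{1+\theta/m}.$$

Hence $\mathbb E[c^{-m}]\le(1+\theta/m)^m\,\mathbb E[r_S^{-m}]$. Insert these bounds into (5) and apply Lemma 2.2. ∎

### C.2. Proof of Lemma 4.4

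We use the following result.

**Lemma C.1** (Wang & Wang, 2011). *If a distribution on $[a,a+\ell]$ has a nonincreasing density and mean at least $a+\ell/n$, then there are $n$ random variables with this distribution whose sum is constant.*

**Parameters.** For $n=2$, set $\ell=0$. For $n\ge3$, choose $\ell\ge\ell_0:=\ln(1+7n/3)$ such that

$$\frac1\ell-\frac1{e^\ell-1}=\frac1n.\tag{6}$$

To see that $\ell$ exists, note that $\ell_0\le7n/10$, because $\ln8<2.1$ and $\ell_0/n$ decreases in $n$. So the left side of (6) is at least $1/n$ at $\ell_0$, and it tends to zero as $\ell\to\infty$.

Equation (6) now gives $1/\ell\le10/(7n)$, so $e^\ell\ge2^n\ge(n-1)^2$. The bound $e^\ell\ge(n-1)^2$ also holds for $n=2$. Set

$$d=\frac1{e^\ell+n-1},\qquad\chi=nd,\qquad a=-\ln(1-(n-1)d).$$

Then $a+\ell=-\ln d$. Also, $\chi=1$ for $n=2$ and $\chi\le3/10$ for $n\ge3$.

**The coupling.** With probability $\chi$, draw a uniform index and an independent $U$ uniform on $(0,d)$. Set the chosen clock to $-\ln U$, and all others to $-\ln(1-(n-1)U)$. This gives each clock the exponential density outside $[a,a+\ell]$.

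Otherwise, each clock should be exponential conditioned on $[a,a+\ell]$. That law has mean $a+1-\ell/(e^\ell-1)$, which equals $a+\ell/n$ by (6). Lemma C.1 couples these clocks with constant sum $na+\ell$.

**The moment bound.** Let $X=\ln(d/U)$ in the first case and $X=0$ in the second. Then $\mathbb E[X]=\chi$ and $\mathbb E[e^{sX}]=1+\chi s/(1-s)$. In both cases $\sum_iT_i=h(X)$, where

$$h(x)=a+\ell+x-(n-1)\ln\big(1-(n-1)de^{-x}\big).$$

For $x\ge0$, we have $0\le1-(n-1)^2e^{-\ell}\le h'(x)\le1$. So $h(X)$ and $X-h(X)$ are both nondecreasing in $X$. Chebyshev's association inequality, Jensen's inequality, and $\mathbb E[h(X)]=n$ give

$$\mathbb E[e^{sX}]\ge M(s)\,\mathbb E[e^{s(X-h(X))}]\ge M(s)\,e^{s(\chi-n)}.\qquad∎$$

### C.3. Proof of Theorem 4.1 and Proposition 4.2

**Preparations.** Define

$$f(\theta)=(1-\theta/p)^p(1+\theta/m)^{-m},\qquad Q(\theta)=pm+\theta(1-\theta).$$

Differentiation gives $(\ln f)'=-2+\theta Q'/Q$, and hence

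$$\Big(\ln\frac{f(\theta)}{1-\theta}\Big)'=\frac{(2\theta-1)\,pm}{(1-\theta)\,Q(\theta)}.\tag{7}$$

Thus $f(\theta)/(1-\theta)$ is minimized at $\theta=1/2$, with value $2f(1/2)=(1+\alpha)\alpha^m$.

Integration by parts and Jensen's inequality give

$$\ln f(\theta)+2\theta=\theta\ln Q(\theta)-\int_0^\theta\ln Q\ \ge\ \theta\ln\frac{pm+\theta-\theta^2}{pm+\theta/2-\theta^2/3}.$$

Therefore

$$f(\theta)\ge e^{-2\theta}\qquad(0\le\theta\le3/4).\tag{8}$$

In particular, $2f(1/2)\ge2/e$. We also use

$$\min_{0\le\theta<1}\frac{e^{-(n+1)\theta}}{1-\theta}=(n+1)e^{-n},\tag{9}$$

which is attained at $\theta=n/(n+1)$.

**One buyer, or a small exponent.** The second term of the minimum in Lemma 4.3 gives

$$\rho_n(\alpha)\ge n^{-m}(1+\alpha)\alpha^m\ge\frac2e\,n^{-m}.$$

This proves the guarantee for $n=1$. It also covers $n=2$ with $m\le1/2$, since $\sqrt2/e>3/e^2$. It covers $n\ge3$ with $m\le1$, since $2e^{n-1}\ge n(n+1)$.

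**Two buyers and $m\ge1/2$.** Lemmas 4.3 and 4.4 give

$$\rho_2(\alpha)\ge\inf_{0\le\theta<1}\frac{e^{-\theta}f(\theta)}{1-\theta}.$$

On $[0,3/4]$, this expression is at least $3e^{-2}$ by (8) and (9). On $[3/4,1)$, its logarithmic derivative is at least $-1+2pm/(pm+3/16)$ by (7). This is positive because $pm\ge3/4$, so the bound holds there as well.

**At least three buyers and $m\ge1$.** Lemma 4.4 gives $\ln M(s)\le ns+\frac3{10}s^2/(1-s)$. Since $p-\theta\ge m$,

$$p\ln M(\theta/p)\le n\theta+\frac{3\theta^2}{10m}.$$

On $[0,1]$, the function $x-\frac3{10}x^2-\ln(1+x)$ first increases and then decreases, and it is nonnegative at both endpoints. Taking $x=\theta/m$ gives

$$m\ln(1+\theta/m)\le\theta-\frac{3\theta^2}{10m}.$$

The quadratic terms cancel, so $M(\theta/p)^p(1+\theta/m)^m\le e^{(n+1)\theta}$. Lemma 4.3 and (9) finish this case. We have now shown $\rho_n(\alpha)\ge(n+1)e^{-n}$ for all $n$ and $\alpha$.

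**Tight instances.** Fix $\delta\in(0,1)$, and let $L=\ln(1/\delta)$, $\bar q=\max\{q,\delta\}$, and $\theta=n/(n+1)$. Take

$$v_i(q)=\bar q^{\,-n/p},\qquad c(q)=\bar q^{\,1/m}.$$

For $q>\delta$, we have $\psi_i=(1-n\theta/p)v_i$ and $\psi_S=(1+\theta/m)c$. For $q<\delta$, they equal the true types.

For $n=1$, Lemma 2.1 gives

$$\rho_1(\alpha)\le2\cdot\frac{1+L\,(1-\frac1{2p})^p}{1+L}\cdot\frac{1+L\,(1+\frac1{2m})^{-m}}{1+L}.$$

The right side tends to $2f(1/2)$ as $L\to\infty$. This proves Proposition 4.2.

For general $n$, keep $\delta$ fixed and let $\alpha\to1$, so that $p,m\to\infty$. We have $v_i(q)=1+(n/p)\ln(1/\bar q)+O(p^{-2})$. Hence, uniformly in the quantiles,

$$\Big(\frac Vn\Big)^p\to\prod_i\frac1{\bar q_i},\qquad\Big(\frac1n\sum_i(\psi_i)_+\Big)^p\to\prod_i\frac{e^{-\theta\mathbf 1[q_i>\delta]}}{\bar q_i},\qquad\psi_S^{-m}\to\frac{e^{-\theta\mathbf 1[q_S>\delta]}}{\bar q_S}.$$

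Also $c^{-m}=1/\bar q_S$. Lemma 2.1 therefore gives

$$\limsup_{\alpha\to1}\rho_n(\alpha)\le(n+1)\Big(\frac{1+e^{-\theta}L}{1+L}\Big)^{n+1}.$$

As $L\to\infty$, the right side tends to $(n+1)e^{-n}$. This proves Theorem 4.1. ∎
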